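\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathsf{E}}

\begin{document}

\title{The Least Intermittent Isotropic $\delta$-Process with a Given Lyapunov Spectrum: Traceless $3\times3$ Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sharp lower bound is found for the moments of the time-ordered exponential of an isotropic traceless $3\times3$ $\delta$-correlated matrix process. Among all such processes with a given non-zero Lyapunov spectrum, one process minimizes the moments of every real order of both length and area elements. It is a Poisson sequence of identical, randomly oriented axisymmetric strains, and it becomes the Gaussian process when the middle exponent vanishes. The bound is explicit. It gives the least possible error of the cubic model of Il'yn, Sirota and Zybin, which has a Gaussian coefficient $D$ and an asymmetry coefficient $F$.

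The $\delta$-correlation is essential. For $|F|<D/\sqrt3$ we construct an exponentially mixing isotropic process whose moments of sufficiently small order grow exactly at the rates of the cubic model. For $|F|>D/\sqrt3$ no process has this property.

{\small Keywords: Lyapunov exponents, random matrices, T-exponential, intermittency, L\'evy processes, turbulence}
\end{abstract}

\section{Introduction}

Material lines and surfaces in a smooth random flow are stretched by the T-exponential of the velocity gradient $A(t)$. Their typical growth is given by the Lyapunov exponents $\lambda_1\le\lambda_2\le\lambda_3$. The intermittency of this growth is described by the rates $L(p)$ at which the $p$-th moments of the length increase. For isotropic Gaussian $\delta$-processes all these quantities are known (\cite{LeJan,GambaKol,FGV}). In the incompressible three-dimensional case, $\lambda_2=0$ and $L(p)=\lambda_3p(p+3)/3$. Simulations of turbulence, however, give $\lambda_2/\lambda_3\simeq1/4$ (\cite{GP}).

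A functional method for non-Gaussian isotropic processes was proposed by Il'yn, Sirota and Zybin in \cite{ISZ} and developed in \cite{ISZ2,IKSZ}. For traceless $3\times3$ matrices, the model of \cite{ISZ} keeps two terms of the diagonal cumulant function,
\begin{equation}\label{wd}
w_d(\eta)=D\sum_k\hat\eta_k^2-F\sum_k\hat\eta_k^3\ ,\qquad
\hat\eta_k=\eta_k-\tfrac13\sum_j\eta_j\ ,
\end{equation}
and evaluates it around the point $\eta_0=(-1,0,1)$. The predictions are
\begin{equation}\label{cub}
\lambda=(-2D-F,\ 2F,\ 2D-F)\ ,\qquad
L_{\rm cub}(p)=\tfrac19\,p(p+3)(3\lambda_3-p\lambda_2)\ .
\end{equation}
It was noted there that the ordering of the exponents requires $|F|<2D/3$, and that by Marcinkiewicz's theorem (\cite{Marc}) a cubic cumulant function does not define a positive probability. The model has since been applied to the turbulent dynamo, with the argument that very small higher correlators repair this defect (\cite{Kop}). One would like to know how small the repair can be. Elementary convexity shows only that $L\ge L_{\rm cub}$ for every $\delta$-process, and we know of no earlier sharp bound for $\lambda_2\ne0$.

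In this paper we find the exact minimum of $L(p)$ over all isotropic traceless $3\times3$ $\delta$-processes with a given spectrum (Theorem~\ref{t1}). The minimizer is the same for all real $p$ and consists of axisymmetric Poisson kicks. We then show that an exponentially mixing process can obey the cubic law exactly for moments of small order, and that the threshold for this is $D/\sqrt3$ rather than $2D/3$ (Theorem~\ref{t2}).

The main idea is to reduce the problem to an inequality for one matrix, and to prove this inequality in two steps. First, a mixture of axisymmetric kicks of different strengths is more intermittent than kicks of one strength. Second, a triaxial kick is more intermittent than the axisymmetric kicks that give the same Lyapunov exponents. Functional integrals are not used.

The reduction to one matrix is standard for isotropic products (\cite{Newman,ISZ2}). We also use Dirichlet averages (\cite{Carlson}) and the classical counting of sign changes (\cite{KS}; see \cite{ENT} for its use in sharp moment inequalities). A forerunner of the result is Betchov's inequality (\cite{Betchov}), by which axisymmetric strain has the largest cubic invariant for a given quadratic one.

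\section{Isotropic $\delta$-processes}

Let $\partial_tQ=QA$, $Q(0)=1$, where $A$ is a traceless $3\times3$ matrix. We define an \emph{isotropic $\delta$-process} through its T-exponential. Namely, $Q(t)\in SL(3,\mathbb R)$ is continuous in probability, has stationary independent increments $Q(t)^{-1}Q(t')$, and its law is invariant under $Q\mapsto O^TQO$, $O\in SO(3)$. This includes Gaussian white noise, kicks $A_j\delta(t-t_j)$ each of which multiplies $Q$ by $e^{A_j}$, and their combinations. We assume $\langle\ln\|Q(1)\|\rangle<\infty$.

As in \cite{ISZ}, write $Q=z\,d\,R$, where $z$ is upper triangular with unit diagonal, $d={\rm diag}(d_1,d_2,d_3)$ is positive, and $R$ is orthogonal. Then
\begin{equation}\label{d13}
d_3=|Q^Te_3|\ ,\qquad d_2d_3=1/d_1=|Q^{-1}e_1|
\end{equation}
are a length element and an area element. By isotropy, the law of $|Q^Tn|$ is the same for all unit vectors $n$, and likewise for $|Q^{-1}n|$. Hence each of $\ln d_3$ and $\ln d_1$ has stationary independent increments, and for all $t>0$
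\[
\langle\ln d_k\rangle=\lambda_kt\ ,\qquad
\langle d_3^{\,p}\rangle=e^{tL(p)}\ ,\qquad \lambda_1+\lambda_2+\lambda_3=0\ .
\]
The value $L(p)=+\infty$ is allowed.

For $M\in SL(3,\mathbb R)$, let $x_1\le x_2\le x_3$ be the eigenvalues of $MM^T$. Let $\E$ denote the average over a uniformly distributed unit vector $n$, and put
\[
Y=\sum_ix_in_i^2\ ,\qquad \varphi_q(M)=\E\,Y^q\ ,\qquad
f(M)=\tfrac12\E\ln Y\ ,\qquad g(M)=f(M^{-1})\ .
\]
Averaging (\ref{d13}) over the directions, we get
\begin{equation}\label{one}
e^{tL(2q)}=\langle\varphi_q(Q(t))\rangle\ ,\qquad
\lambda_3t=\langle f(Q(t))\rangle\ ,\qquad
-\lambda_1t=\langle g(Q(t))\rangle\ .
\end{equation}
So we need the best lower bound for $\varphi_q-1$ that is linear in $f$ and $g$.

\section{Change of variables}

Since $x_1x_2x_3=1$, the eigenvalues are determined by
\[
a=\sum_ix_i-3\ ,\qquad b=\sum_ix_i^{-1}-3\ .
\]
Both are positive unless $M$ is orthogonal, and inversion of $M$ exchanges them. The difference $b-a=\prod_i(1-x_i)$ has the sign of $x_2-1$. Put
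\[
P(v)=\prod_i(1+vx_i)=P_0(v)+av+bv^2\ ,\qquad P_0=(1+v)^3\ ,\qquad U=P/P_0\ .
\]
Calculating a Gaussian integral in spherical coordinates, one finds
\begin{equation}\label{stielt}
\E\,(1+vY)^{-3/2}=P(v)^{-1/2}\ .
\end{equation}
For $-3/2<q<0$ it follows that
\begin{equation}\label{mellin}
\varphi_q={\cal M}_q[P^{-1/2}]\ ,\qquad
{\cal M}_q[H]=\frac1{{\rm B}(-q,q+\frac32)}\int_0^\infty v^{-q}H(v)\,\frac{dv}v\ ,
\end{equation}
where ${\rm B}$ is the beta function. The change $v\to1/v$ and analytic continuation give the duality
\begin{equation}\label{dual}
\varphi_q(M^{-1})=\varphi_{-3/2-q}(M)\qquad\mbox{for all } q\ .
\end{equation}
In particular, the moments of the area are $\langle d_1^{-p}\rangle=e^{tL(-3-p)}$, and
\begin{equation}\label{nodes}
\varphi_0=\varphi_{-3/2}=1\ ,\qquad
\partial_q\varphi_q|_{q=0}=2f\ ,\qquad \partial_q\varphi_q|_{q=-3/2}=-2g\ .
\end{equation}

Frullani's integral and (\ref{stielt}) give
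\begin{equation}\label{fg}
f=\frac12\int_0^\infty\big(P_0^{-1/2}-P^{-1/2}\big)\frac{dv}v\ ,\qquad
g=\frac12\int_0^\infty v^{3/2}\big(P_0^{-1/2}-P^{-1/2}\big)\frac{dv}v\ .
\end{equation}
These formulas define smooth positive functions on the whole quadrant $a,b>0$, and $g(a,b)=f(b,a)$. We will use the weight
\[
\omega(v)=\frac{v^{3/2}-1}{(1+v)^{3/2}}=-\omega(1/v)
\]
and the identity
\begin{equation}\label{Uodd}
U(v)-U(1/v)=(b-a)\,\frac{v(v-1)}{(1+v)^3}\ .
\end{equation}
Since $g-f=\frac12\int\omega\,(1-U^{-1/2})\,dv/v$, we see that $g-f$ has the sign of $b-a$.

\section{Axisymmetric kicks}

In this section the $x_i$ are $e^s,e^s,e^{-2s}$ with real $s$, and primes denote $d/ds$. We have
\begin{equation}\label{axi}
\varphi_q(s)=\int_0^1Y^q\,du\ ,\qquad f(s)=g(-s)=\frac12\int_0^1\ln Y\,du\ ,\qquad
Y=e^s(1-u^2)+e^{-2s}u^2\ .
\end{equation}
Since $\ln Y$ is convex in $s$, strictly for $0<u<1$, we have $f''>0$ and $g''>0$. Our aim is to show that $(\varphi_q-1)/f$ is a convex function of $g/f$.

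\subsection{Differential equations}

Denote
\[
\epsilon=q+\tfrac32\ ,\qquad \sigma=e^s-e^{-2s}\ ,\qquad V=\sigma'/\sigma\ ,\qquad W=(V-1)(V+2)=-V'\ .
\]
Then $V>1$ for $s>0$, $V<-2$ for $s<0$, and $W>0$. Near zero, $V=1/s-1/2+O(s)$.

From $Y'=Y+\frac12(V-1)\,u\,\partial_uY$, integration by parts gives
\[
\varphi_q'=q\varphi_q+\tfrac12(V-1)\big(e^{-2qs}-\varphi_q\big)\ .
\]
Differentiating once more and eliminating $e^{-2qs}$, we obtain
\begin{equation}\label{ode}
{\cal A}\varphi_q=q\,(2\epsilon\varphi_q-\varphi_q')\ ,\qquad
{\cal A}=\partial_s^2+\tfrac32(1+V)\,\partial_s\ .
\end{equation}
Expansion at $q=0$ and at $q=-3/2$ yields, by (\ref{nodes}),
\begin{equation}\label{Afg}
{\cal A}f=\tfrac32\ ,\qquad {\cal A}g=\tfrac32(1+h)\ ,\qquad h\equiv g'\ .
\end{equation}
For small $s$,
\begin{equation}\label{taylor}
\varphi_q=1+\tfrac25q\epsilon s^2\Big(1-\frac{4q+3}{21}\,s\Big)+O(s^4)\ ,\qquad
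f=\tfrac3{10}s^2\Big(1-\frac s7\Big)+O(s^4)\ .
\end{equation}

Let now $q>-3/2$, $q\neq0$. Put $\psi=\varphi_q'/(2q\epsilon)$ and $\zeta=\psi'/\psi$. From (\ref{ode}),
\begin{equation}\label{psi}
\psi''=-\big(\epsilon+\tfrac32V\big)\psi'+\big(2q\epsilon+\tfrac32W\big)\psi\ ,\qquad
\zeta'=-\zeta^2-\big(\epsilon+\tfrac32V\big)\zeta+2q\epsilon+\tfrac32W\ .
\end{equation}
We need three estimates:
\begin{equation}\label{bar}
\zeta>-1\ \ (s>0)\ ,\qquad \zeta<1\ \ (s<0)\ ,\qquad
\zeta<q+V\ \ \big(s>0,\ q\ge\tfrac35\big)\ .
\end{equation}
They hold near $s=0$, because $\zeta-V\to\frac27(1-q)$ by (\ref{taylor}). None of them can fail as $|s|$ increases, since at a first point of equality (\ref{psi}) would give, respectively,
\begin{align*}
\zeta'&=2(q+1)^2+\tfrac32(V-1)+\tfrac32W>0\ ,\\
\zeta'&=2\big(q+\tfrac12\big)^2-\tfrac32(V+2)+\tfrac32W>0\ ,\\
(\zeta-V)'&=(1-3q)V-\tfrac32q(V-1)-5<0\ .
\end{align*}
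The first two estimates also prevent $\psi$ from vanishing at $s\ne0$. Thus $\psi$, like $V$, has the sign of $s$.

\subsection{A monotonic function}

Introduce the operator
\begin{equation}\label{B}
{\cal B}\Psi=\Psi'+\frac VW\Big(\Psi''+\frac32V\Psi'\Big)
=\frac{\big(|\sigma|^{3/2}\,\Psi'/V\big)'}{|\sigma|^{3/2}\,W/V^2}\ .
\end{equation}
Its coefficients are smooth at $s=0$. The second equation in (\ref{Afg}) reads $h'+\frac32Vh=\frac32$, and it implies ${\cal B}h=\frac32$.

Let $\Psi={\cal A}\varphi_q$, so that $\Psi'=2q^2\epsilon\,(2\epsilon\psi-\psi')$. Using (\ref{psi}), we find
\[
\frac{{\cal B}\Psi}{2q^2\epsilon}=2\epsilon\psi-\Big(\psi'+\frac32V\psi\Big)+\epsilon\,\frac VW\,Z\ ,
\qquad Z=3\psi'+(3V-2q)\psi\ .
\]
To differentiate this, note that
\begin{gather*}
\big(\psi'+\tfrac32V\psi\big)'=\epsilon(2q\psi-\psi')\ ,\qquad (V/W)'=-1+(2V+1)V/W\ ,\\
Z'=-\big(5q+\tfrac92+\tfrac32V\big)\psi'+\big(6q\epsilon+\tfrac32W\big)\psi\ .
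\end{gather*}
The result is
\[
({\cal B}\Psi)'=2q^2\epsilon^2\,\frac{V\psi}W\,(c_1\zeta+c_0)\ ,
\]
where
\[
c_1=\tfrac92V-\tfrac32-5q\ ,\qquad
c_0=\tfrac92V^2+\tfrac32V+3+(7-4V)q+6q^2\ .
\]
The factor $c_1\zeta+c_0$ is positive, as we now check with (\ref{bar}).

If $s>0$ and $c_1\ge0$, it is at least
\[
c_0-c_1=6q^2+(12-4V)q+\tfrac92V^2-3V+\tfrac92\ .
\]
The discriminant in $q$ is $36-24V-92V^2$, which is negative for $V>1$.

If $s>0$ and $c_1<0$, then $q>3/5$, and the factor exceeds
\[
c_0+c_1(q+V)=9V^2-\tfrac92qV+q^2+\tfrac{11}2q+3>0\ .
\]

If $s<0$, then $c_1<0$, and the factor exceeds
\[
c_0+c_1=6q^2+(2-4V)q+\tfrac92V^2+6V+\tfrac32\ .
\]
The discriminant is $-92V^2-160V-32$, which is negative for $V<-2$.

Thus ${\cal B}\Psi$ is strictly increasing on the whole real line.

\subsection{Convexity}

Let $k(s)$ be continuous, and let the weight $m(s)$ be continuous and non-zero for $s\ne0$. Call
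\[
\bar k(s)=\int_0^skm\Big/\int_0^sm\ ,\qquad \bar k(0)=k(0)\ ,
\]
a \emph{mean} of $k$. Means have two elementary properties, which are forms of the monotone l'H\^opital rule.

(i) If $k$ is strictly increasing, so is $\bar k$. Indeed, $\bar k'=(k-\bar k)\,m/\int_0^sm$, and both factors have the sign of $s$.

(ii) If $\bar k$ has the signs $(\le0,\ \ge0,\ \le0)$ at points $s_1<s_2<s_3$, then $k$ has the same signs at some three increasing points. To see this, join each $s_j\neq0$ to the next of the points $0,s_1,s_2,s_3$ in the direction of the origin. The integral of $k|m|$ over this interval has the sign prescribed at $s_j$, so $k$ has this sign at an interior point. If $s_j=0$, keep the point $0$.

By (\ref{B}), $\Psi'/h'$ is a mean of $\frac23{\cal B}\Psi$, with the weight $|\sigma|^{3/2}W/V^2$. Hence it is strictly increasing. As $h'>0$, this says that $\Psi$ is a strictly convex function of $h$.

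Further, ${\cal A}\Phi=(m\Phi')'/m$ with $m=e^{3s/2}|\sigma|^{3/2}$. Therefore, for any smooth $\Phi$ with $\Phi(0)=\Phi'(0)=0$, the ratio $\Phi'/f'$ is a mean of $\frac23{\cal A}\Phi$ with the weight $m$. In turn, $\Phi/f$ is a mean of $\Phi'/f'$ with the weight $f'$.

Take first $\Phi=g$. By (\ref{Afg}) and (i), the ratio
\[
r(s)=g(s)/f(s)
\]
is strictly increasing. Since $f\sim s/2$ as $s\to+\infty$ and $f\sim|s|$ as $s\to-\infty$, its range is $(\frac12,2)$. So we may define a function $\ell_q$ on $(\frac12,2)$ by
\begin{equation}\label{ell}
\ell_q(r(s))=\frac{\varphi_q(s)-1}{f(s)}\ ,\qquad \ell_q(1)=\tfrac23q(2q+3)\ ,
\end{equation}
the last value being the limit $s\to0$.

Take now $\Phi=\varphi_q-1-\alpha f-\beta g$, with $\alpha,\beta$ chosen so that $\Phi/f$ vanishes at two given points. The function ${\cal A}\Phi$ is strictly convex in $h$, so it cannot have the signs listed in (ii). Hence neither can $\Phi/f$, which is therefore negative between the two points. This means that $\ell_q$ is strictly convex.

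For $q<-3/2$, (\ref{dual}) gives $\ell_q(r)=r\,\ell_{-3/2-q}(1/r)$, and this operation preserves strict convexity. Thus,
\begin{equation}\label{convex}
\ell_q\ \mbox{ is strictly convex on }(\tfrac12,2)\mbox{ for every real }q\ne0,-\tfrac32\ .
\end{equation}

\section{Triaxial kicks}

Let now $x_1<x_2<x_3$. We will show that $g/f\in(\frac12,2)$ and
\begin{equation}\label{tri}
\varphi_q(M)-1>f(M)\,\ell_q\big(g(M)/f(M)\big)\ ,\qquad q\ne0,-\tfrac32\ .
\end{equation}

If $a=b$, then $g=f$. By (\ref{nodes}) and (\ref{ell}), the difference of the two sides has double zeros at $q=0$ and $q=-3/2$. Its fourth derivative in $q$ is $\E\,Y^q\ln^4Y>0$, so it is positive elsewhere. From here on, $a\ne b$.

\subsection{Deformation at a fixed ratio $g/f$}

We move the point $(a,b)$ in an auxiliary time $\tau$ so that
\[
\dot f=f\ ,\qquad \dot g=g\ ,
\]
and write $\dot a=a+\delta_1$, $\dot b=b+\delta_2$. Then
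\begin{equation}\label{H}
H\equiv e^\tau\partial_\tau\big[e^{-\tau}\big(P^{-1/2}-P_0^{-1/2}\big)\big]
=H_0-\tfrac12v(\delta_1+\delta_2v)P^{-3/2}\ ,
\end{equation}
where
\begin{equation}\label{H0}
H_0=P_0^{-1/2}\big(1-\tfrac32U^{-1/2}+\tfrac12U^{-3/2}\big)
=\tfrac12P_0P^{-3/2}\big(\sqrt U-1\big)^2\big(2\sqrt U+1\big)\ .
\end{equation}
By (\ref{fg}), the equations of motion say that $H$ is orthogonal to $1$ and $v^{3/2}$ with respect to $dv/v$. A non-zero function with this property changes sign at least twice. The last term of (\ref{H}) changes sign at most once, so the linear system for $\delta_1,\delta_2$ is non-degenerate. The motion is thus smooth in the quadrant. It preserves $g/f$, and hence the sign of $b-a$.

We claim that
\begin{equation}\label{delta}
b>a:\quad \delta_2>0,\ \ \delta_2\ge\delta_1\ ;\qquad\qquad
a>b:\quad \delta_1>0,\ \ \delta_1\ge\delta_2\ .
\end{equation}
By symmetry it suffices to take $b>a$. Put
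\[
K=P^{3/2}H_0/v\ ,\qquad \theta=\frac v{1+v}\ ,\qquad
\mu=\frac{3(\sqrt U+1)}{2\sqrt U+1}\in\big(\tfrac32,2\big)\ .
\]
Since $bv/(a+bv)\ge\theta$,
\[
v\,\partial_v\ln K=3\theta-1+\mu\Big(1+\frac{bv}{a+bv}-3\theta\Big)
\ge(\mu-1)(1-\theta)+(2-\mu)\theta>0\ .
\]
If $\delta_2\le0$, then $P^{3/2}H/v=K-\frac12(\delta_1+\delta_2v)$ is strictly increasing, and $H$ cannot change sign twice. So $\delta_2>0$.

Next, orthogonality gives $\int\omega\,P_0^{1/2}H\,dv/v=0$, where
\[
P_0^{1/2}H=\big(1-\tfrac32U^{-1/2}+\tfrac12U^{-3/2}\big)
-\frac{U^{-3/2}}2\Big(\frac{\delta_2v}{(1+v)^2}+\frac{(\delta_1-\delta_2)v}{(1+v)^3}\Big)\ .
\]
The first bracket increases with $U\ge1$. If $\delta_1>\delta_2$, then by (\ref{Uodd}) the whole expression is larger at each $v>1$ than at $1/v$, and the integral is positive. This proves (\ref{delta}).

Now start from $M$ at $\tau=0$ and move backward. As long as the $x_i$ remain real, they stay bounded, because $f\ge\frac12\ln x_3-1$. Suppose they remained distinct for all $\tau<0$. Then $f\to0$, so all $x_i\to1$. In this limit $b-a=\prod(1-x_i)=o(a)$, so $g/f\to1$. This is impossible, since $g/f$ is a constant different from $1$.

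Hence two eigenvalues merge at some $\tau=-\ln c<0$. We arrive at an axisymmetric kick $s$, which has the sign of $b-a$, and
\[
f(M)=c\,f(s)\ ,\qquad g(M)=c\,g(s)\ ,\qquad c>1\ .
\]
In particular, $g(M)/f(M)=r(s)\in(\frac12,2)$. The difference of the two sides of (\ref{tri}) is
\[
\Delta(q)=\varphi_q(M)-1-c\,\big(\varphi_q(s)-1\big)\ .
\]
It has double zeros at $q=0$ and $q=-3/2$. By (\ref{dual}), it is enough to prove its positivity at other $q$ in two cases: $b>a$, $q>-5/2$, and $a>b$, $q\ge1$.

\subsection{The case $b>a$, $q>-5/2$}

Here $x_2>1$ and $s>0$. For $0<y<1$ put
\[
S(y)=\prod_i(x_i-y)=S_0-by+ay^2<S_0\ ,\qquad S_0=(1-y)^3\ .
\]
Subscripts $M$ and $s$ will refer to the two ends of the trajectory. By (\ref{delta}),
\[
\dot S=S-S_0-y(\delta_2-\delta_1y)<S-S_0<0\ .
\]
So $S>0$ on $(0,x_1]$ for all $\tau<0$, where $x_1$ is the eigenvalue of $M$. Hence $x_1<e^{-2s}$. For $0<y<x_1$, the convexity of $S^{-1/2}$ as a function of $S$ gives
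\[
e^\tau\partial_\tau\big[e^{-\tau}\big(S^{-1/2}-S_0^{-1/2}\big)\big]
>S_0^{-1/2}-S^{-1/2}+\tfrac12S^{-3/2}(S_0-S)\ge0\ .
\]
Therefore
\begin{equation}\label{S}
S_M^{-1/2}-S_0^{-1/2}>c\,\big(S_s^{-1/2}-S_0^{-1/2}\big)\ ,\qquad 0<y<x_1\ .
\end{equation}

For complex $z$, consider
\[
G(z)=\prod_i(z-x_i)^{-1/2}-c\,(z-e^s)^{-1}(z-e^{-2s})^{-1/2}+(c-1)(z-1)^{-3/2}\ ,
\]
with principal branches. The three terms cancel at the origin, so $G=O(z)$ there. Let the contour $\gamma$ start at $0$, go counterclockwise around all the singular points, and return to $0$. For a point $y>0$ inside $\gamma$ and $\kappa>-3/2$, Euler's loop integral is
\[
\frac1{2i}\int_\gamma z^{\kappa+1/2}(z-y)^{-3/2}dz=2\sqrt\pi\,\frac{\Gamma(\kappa+\frac32)}{\Gamma(\kappa+1)}\,y^\kappa\ .
\]
By (\ref{stielt}), $\prod(z-x_i)^{-1/2}=\E(z-Y)^{-3/2}$. Hence
\begin{equation}\label{J}
J(\kappa)\equiv\frac1{2i}\int_\gamma z^{\kappa+1/2}G\,dz
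=\Omega(\kappa)\;\frac{2\sqrt\pi\,\Gamma(\kappa+\frac52)}{\Gamma(\kappa+3)}\;
\frac{\Delta(\kappa)}{\kappa^2(\kappa+\frac32)^2}\ ,
\end{equation}
where $\Omega(\kappa)=\kappa^2(\kappa+1)(\kappa+\frac32)(\kappa+2)$. Since $G=O(z)$, this extends analytically to $\kappa>-5/2$.

Thus $J$ vanishes at the five roots of $\Omega$, counted with multiplicity. Its divided difference at these roots and the point $q$ is $J(q)/\Omega(q)$, understood by continuity. It remains to show that this number is positive.

Let $T(y)$ be the same divided difference, in $\kappa$, of $y^{\kappa+1/2}$, plus a combination of
\[
y^{-3/2},\quad y^{-1},\quad y^{-1/2},\quad y^{1/2},\quad y^{1/2}\ln y\ .
\]
These five functions form an extended Chebyshev system, and they do not contribute to $\int_\gamma TG\,dz$. We choose the combination so that $T$ vanishes at $x_1$, $e^{-2s}$ and $1$, and has a double zero at $e^s$. Since $\Omega(y\partial_y-\frac12)\,T=y^{q+1/2}>0$, the generalized Rolle theorem (\cite{KS}) shows that $T$ has the sign of
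\[
(y-x_1)(y-e^{-2s})(y-1)(y-e^s)^2\ .
\]

The zeros of $T$ remove the pole of $G$ and make the singularity at $z=1$ integrable. So the contour can be pressed onto the real axis:
\[
\frac{J(q)}{\Omega(q)}=\frac1{2i}\int_\gamma TG\,dz=\int_0^\infty T(y)\,\rho(y)\,dy\ ,\qquad
\rho(y)=-{\rm Im}\,G(y+i0)\ .
\]
The signs of the two factors are as follows:
\[
\begin{array}{c|c|c|c}
\mbox{interval}&\rho&\mbox{sign of }\rho&\mbox{sign of }T\\ \hline
(0,x_1)&-S_M^{-1/2}+cS_s^{-1/2}-(c-1)S_0^{-1/2}&-&-\\
(x_1,e^{-2s})&cS_s^{-1/2}-(c-1)S_0^{-1/2}&+&+\\
(e^{-2s},1)&-(c-1)S_0^{-1/2}&-&-\\
(x_2,x_3)&\prod_i|y-x_i|^{-1/2}&+&+
\end{array}
\]
The first line uses (\ref{S}), and the second uses $S_s<S_0$. Elsewhere $\rho=0$. So the integral is positive, and (\ref{J}) gives $\Delta(q)>0$ for $q\ne0,-3/2$.

\subsection{The case $a>b$, $q\ge1$}

By (\ref{mellin}) and (\ref{H}), $\partial_\tau[e^{-\tau}(\varphi_q-1)]$ is the analytic continuation of $e^{-\tau}{\cal M}_q[H]$. We show that it is positive at every triaxial point of the trajectory; integration over $\tau$ then gives $\Delta(q)>0$. In this subsection the $x_i$ are the eigenvalues at the current point.

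Let ${\cal C}_\beta$ be the class of functions $\int(1+vy)^{-\beta}dm(y)$, where $m$ is a finite positive measure on $(0,x_3]$. By Feynman's formula for a product of denominators, ${\cal C}_\beta\,{\cal C}_{\beta'}\subset{\cal C}_{\beta+\beta'}$. For $j=1,2$,
\begin{equation}\label{Mj}
{\cal M}_q\big[v^j(1+vy)^{-\beta}\big]
=\frac{\Gamma(j-q)}{\Gamma(-q)}\;
\frac{\Gamma(\frac32)\,\Gamma(\beta-j+q)}{\Gamma(\beta)\,\Gamma(q+\frac32)}\;y^{q-j}\ .
\end{equation}
The first fraction is $-q$ for $j=1$ and $q(q-1)$ for $j=2$.

All the functions used below have $\beta-j\ge5/2$ and are $O(v^{-5/2})$ at infinity. Their Mellin integrals converge for $-3/2<q<0$. So the moments $\int y^{q-j}dm$ are finite there, and hence analytic for ${\rm Re}\,q>-3/2$. Thus, for $q\ge1$, the continued ${\cal M}_q$ is non-negative on such functions from $v^2{\cal C}_\beta$, and positive on non-zero ones from $-v\,{\cal C}_\beta$.

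Consider
\[
\Xi(v)=\big(P^{1/2}-P_0^{1/2}\big)/v\ .
\]
It is analytic outside the cut $v\le-1/x_3$ and is $O(|v|^{-1/2})$ at infinity. On the upper edge of the cut, ${\rm Im}\,P_0^{1/2}\le0$, while ${\rm Im}\,P^{1/2}\ge0$ for $v\ge-1/x_1$. For $v<-1/x_1$,
\[
{\rm Im}\big(P^{1/2}-P_0^{1/2}\big)=|P_0|^{1/2}-|P|^{1/2}>0\ .
\]
Indeed, $P-P_0=v(a+bv)$ is positive at $v=-1/x_1$, where $P=0>P_0$, and so it is positive to the left of this point. Therefore ${\rm Im}\,\Xi\le0$ on the whole upper edge. Cauchy's formula then gives $\Xi\in{\cal C}_1$.

Now (\ref{H0}) can be written as
\[
H_0=\tfrac12v^2\,\Xi^2\big(P^{-3/2}+2P^{-1}P_0^{-1/2}\big)\in v^2{\cal C}_{13/2}\ ,
\]
so its contribution is non-negative. For the last term of (\ref{H}) we use $\delta_1>0$ and $\delta_1\ge\delta_2$. If $\delta_2\le0$, this term is the sum of a non-zero element of $-v\,{\cal C}_{9/2}$ and an element of $v^2{\cal C}_{9/2}$. If $\delta_2>0$, write
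\[
\delta_1+\delta_2v=\Big(\delta_1-\frac{\delta_2}{x_3}\Big)+\frac{\delta_2}{x_3}(1+vx_3)\ .
\]
Both coefficients are positive, and $(1+vx_3)P^{-3/2}\in{\cal C}_{7/2}$. In either case the contribution is positive. This completes the proof of (\ref{tri}).

\section{Statistics of the T-exponential}

We return to an isotropic $\delta$-process. If $\lambda_3=0$, then $Q(t)$ is orthogonal, so let $\lambda_3>0$. We have seen that $g/f\in(\frac12,2)$ for every non-orthogonal matrix. By (\ref{one}), the number $r_0=-\lambda_1/\lambda_3$ lies in the same interval, which is equivalent to $\lambda_1<\lambda_2<\lambda_3$.

Let $q\ne0,-3/2$, and let $\alpha+\beta r$ be a supporting line of $\ell_q$ at $r_0$. From (\ref{convex}) and (\ref{tri}),
\begin{equation}\label{main}
\varphi_q(M)-1\ge\alpha f(M)+\beta g(M)\qquad\mbox{for all }M\in SL(3,\mathbb R)\ .
\end{equation}
For non-orthogonal $M$, equality holds only if $M$ is axisymmetric and $r(s)=r_0$. Putting $M=Q(t)$ and averaging, we get $e^{tL(2q)}-1\ge t\lambda_3\ell_q(r_0)$. The limit $t\to0$ gives
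\[
L(2q)\ge\lambda_3\,\ell_q(r_0)\ .
\]

This bound is attained. If $r_0=r(s)$ with $s\neq0$, take
\begin{equation}\label{kicks}
A(t)=\frac s2\sum_j\big(1-3n_jn_j^T\big)\,\delta(t-t_j)\ ,
\end{equation}
where the $n_j$ are independent uniform unit vectors and the $t_j$ are Poisson times of rate $\nu=\lambda_3/f(s)$. The extreme exponents of this process are $\nu f(s)=\lambda_3$ and $-\nu g(s)=\lambda_1$, and its moments are given by $L(2q)=\nu(\varphi_q(s)-1)$. If $r_0=1$, take the Gaussian process.

To find all the cases of equality we use the L\'evy--Khinchin formula on symmetric spaces (\cite{Gangolli,LW}). It states that the laws of the singular values of $Q(t)$ are determined by a number $D_0\ge0$ and a measure $\nu(dx)$ on the triples $x\neq(1,1,1)$, and that
\begin{gather*}
L(2q)=2D_0\,\ell_q(1)+\int(\varphi_q-1)\,d\nu\ ,\\
\lambda_3=2D_0+\int f\,d\nu\ ,\qquad -\lambda_1=2D_0+\int g\,d\nu\ .
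\end{gather*}
(It is usually written for bounded spherical functions, and it passes to real $q$ as for any scalar L\'evy process.) If the bound is attained, then (\ref{main}) is an equality $\nu$-almost everywhere, and $D_0(\ell_q(1)-\alpha-\beta)=0$. By strict convexity, this leaves only the parameters of the process just described. We have proved the following.

\begin{theorem}\label{t1}
Let an isotropic traceless $3\times3$ $\delta$-process have $\langle\ln\|Q(1)\|\rangle<\infty$ and $\lambda_3>0$. There is exactly one real $s$ with $f(-s)/f(s)=-\lambda_1/\lambda_3$, where $f$ is given by (\ref{axi}) and the ratio is $1$ at $s=0$. For every real $p$,
\begin{equation}\label{bound}
L(p)\ \ge\ L_*(p)=\frac{\lambda_3}{f(s)}\int_0^1
\Big[\big(e^s(1-u^2)+e^{-2s}u^2\big)^{p/2}-1\Big]du\ .
\end{equation}
For $s=0$, that is, $\lambda_2=0$, the right-hand side means $\lambda_3p(p+3)/3$.

For every spectrum $\lambda_1<\lambda_2<\lambda_3$ with zero sum, equality holds for all $p$ for the process (\ref{kicks}), or for the Gaussian process if $\lambda_2=0$. Conversely, if equality holds for one $p\ne0,-3$, then the singular values of $Q(t)$ have, at each $t$, the same distribution as for that process.
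\end{theorem}

The theorem bounds the moments of the length, $e^{tL(p)}$, and of the area, $e^{tL(-3-p)}$, at all times.

We now compare it with (\ref{cub}). The function $L_{\rm cub}$ is the cubic polynomial that has the same values and slopes as $L_*$ at $p=0$ and $p=-3$. For $\lambda_2\ne0$ the fourth derivative of $L_*$ is positive, so $L_*>L_{\rm cub}$ at all other $p$.

For small asymmetry, (\ref{taylor}) gives $s\simeq\frac72\lambda_2/\lambda_3$ and $\nu\simeq10\lambda_3/(3s^2)$. The coefficient of $s^k$ in $\varphi_q$ is a polynomial in $q$ of degree at most $k$. For $k=4$ its leading term is $\frac{q^4}{24}\int_0^1(1-3u^2)^4du=\frac2{35}q^4$. Hence, at fixed $p$,
\begin{equation}\label{error}
L_*(p)-L_{\rm cub}(p)=\frac7{48}\,p^2(p+3)^2\,\frac{\lambda_2^2}{\lambda_3}
+O\Big(\frac{|\lambda_2|^3}{\lambda_3^2}\Big)\ .
\end{equation}
So any completion of the cubic model to a $\delta$-process with the same spectrum changes the growth rates by at least a term of order $F^2/D$, and the constant in (\ref{error}) is the best possible.

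As a numerical illustration, $\lambda_2/\lambda_3=1/4$ gives $s\simeq0.83$, $\nu\simeq5.85\,\lambda_3$, and
\[
\begin{array}{c|ccc}
&p=2&p=4&p=-5\ \mbox{(mean-square area)}\\ \hline
L_{\rm cub}/\lambda_3&2.78&6.22&4.72\\
L_*/\lambda_3&3.45&11.2&6.08
\end{array}
\]

\section{Finite correlation time}

For the joint moments, the cubic model predicts
\begin{equation}\label{joint}
\lim_{t\to\infty}\frac1t\ln\big\langle d_1^{\eta_1}d_2^{\eta_2}d_3^{\eta_3}\big\rangle
=w_d(\eta_0+\eta)-w_d(\eta_0)
=\lambda\cdot\eta+C(\eta)-F\sum_k\hat\eta_k^3\ ,
\end{equation}
where $\lambda$ is given by (\ref{cub}) and
\[
C(\eta)=(D+3F)\hat\eta_1^2+D\hat\eta_2^2+(D-3F)\hat\eta_3^2\ .
\]
For $D>0$, the form $C$ is positive definite on the plane $\sum\eta_k=0$ if $3F^2<D^2$, and indefinite if $3F^2>D^2$. The left-hand side of (\ref{joint}) is convex for any process, so the second case is impossible. In the first case we construct a process that satisfies (\ref{joint}) near $\eta=0$.

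The cubic term comes from a renewal process. The relation between the cumulants of a counting process and of its waiting times is classical (\cite{GW}). Let the waiting time $\tau$ have the exponentially tilted stable law of index $1/3$,
\[
\langle e^{-\theta\tau}\rangle=\exp\big(c-(c^3+\theta)^{1/3}\big)\ ,\qquad c>0\ ,\quad\theta\ge-c^3\ ,
\]
and let ${\cal N}(t)$ count the renewals. For $y>-c$, put $w=(c+y)^3-c^3$. Then $\langle e^{y-w\tau}\rangle=1$, so $e^{-wt}\langle e^{y{\cal N}(t)}\rangle$ obeys a renewal equation with a probability kernel of finite mean. The free term $e^{-wt}\,{\rm Prob}(\tau>t)$ decays exponentially, since ${\rm Prob}(\tau>t)=O(e^{-c^3t})$. By the key renewal theorem (\cite{Asm}), the solution has a positive limit. The stationary version has a delay with density $O(e^{-c^3t})$, so for it as well
\begin{equation}\label{ren}
\lim_{t\to\infty}\frac1t\ln\langle e^{y{\cal N}(t)}\rangle=3c^2y+3cy^2+y^3\ ,\qquad y>-c\ .
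\end{equation}

Replace each renewal by a smooth non-negative pulse of unit area and unit duration, and call the resulting stationary process $j(t)$. The integral $\int_0^tj$ lies between the numbers of renewals in $[0,t-1]$ and in $[-1,t]$, so it also satisfies (\ref{ren}). Take three independent copies $j_k$, put $\varkappa=-F^{1/3}$, and define a traceless diagonal matrix $\Lambda(t)$ by
\[
\Lambda_k=\lambda_k+\varkappa\Big(j_k-\frac13\sum_ij_i\Big)+\xi_k\ .
\]
Here $\xi$ is an independent centered stationary Ornstein--Uhlenbeck process in the plane $\sum\xi_k=0$, whose long-time cumulant function is $C(\eta)-3c\varkappa^2\sum\hat\eta_k^2$. For small $c$ this form is positive definite, so $\xi$ exists. By (\ref{ren}), the vector $X(t)=\int_0^t\Lambda$ has, for small $\eta$, exactly the long-time cumulant function on the right-hand side of (\ref{joint}).

It remains to make the process isotropic. Take an independent stationary renewal process with spacings uniform on $[1,2]$, and place independent Haar-distributed rotations at its points. Join them by shortest geodesics, traversed smoothly with zero speed at the ends. This gives a stationary process $O(t)\in SO(3)$ whose law is invariant under right multiplication by a constant rotation. Put
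\[
A=O^T\Lambda O+O^T\partial_tO\ ,\qquad\mbox{so that}\qquad Q(t)=O(0)^Te^{X(t)}O(t)\ .
\]
The process $A$ is stationary, continuous, traceless and isotropic. It is exponentially mixing, because it depends within a bounded time window on independent processes that are. (For renewal processes with a density and an exponential moment, see \cite{Asm}, Ch.~VII.)

Let $X^\uparrow$ be $X$ arranged in increasing order, and let $\chi$ be the least modulus of an entry of $O(0)$. By (\ref{d13}), each $\ln d_k$ differs from $X^\uparrow_k$ by at most $2|\ln\chi|$. The variable $\chi$ is independent of $X$ and has finite moments of all orders greater than $-1$. So, for small $\eta$, the moment in (\ref{joint}) differs from $\langle e^{\eta\cdot X^\uparrow}\rangle$ only by a factor bounded away from $0$ and $\infty$.

Since $|F|<D/\sqrt3<2D/3$, the $\lambda_k$ are strictly ordered. By the exponential Chebyshev inequality, the event $X^\uparrow\ne X$ has probability $O(e^{-\vartheta t})$ for some $\vartheta>0$. By the Cauchy--Schwarz inequality, it contributes at most $e^{-\vartheta t/2+O(|\eta|)t}$ to $\langle e^{\eta\cdot X^\uparrow}\rangle$ or to $\langle e^{\eta\cdot X}\rangle$. For small $\eta$ this is negligible, and we obtain the following.

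\begin{theorem}\label{t2}
Let $D>0$. If $|F|<D/\sqrt3$, there is a stationary, continuous, exponentially mixing, isotropic traceless $3\times3$ process $A(t)$ for which (\ref{joint}) holds for all $\eta$ in a neighbourhood of zero. If $|F|>D/\sqrt3$, no matrix process satisfies (\ref{joint}) in a neighbourhood of zero.
\end{theorem}

For $F\neq0$ this process has $L(p)=L_{\rm cub}(p)<L_*(p)$ at small $p\ne0$, where $L$ now denotes the long-time growth rate. So Theorem~\ref{t1} does not extend to all exponentially mixing processes. The example reproduces the predicted statistics of $d$; we do not claim that $w_d$ is the cumulant function of $A$ itself.

\section{Conclusion}

We have found how much intermittency a given Lyapunov spectrum forces on an isotropic traceless $3\times3$ $\delta$-process. The answer is the explicit bound (\ref{bound}). It holds for the moments of all real orders of lengths and areas, and it is attained by the Poisson process (\ref{kicks}), or by the Gaussian process if $\lambda_2=0$.

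Like the cubic model, the process (\ref{kicks}) has two parameters and is fixed by the spectrum. It has a positive probability distribution, and it exists for every strictly ordered spectrum with zero sum and $\lambda_2\neq0$. No $\delta$-process of this class with the same spectrum comes closer to the cubic prediction for $L(p)$; the remaining difference is given by (\ref{error}).

With exponentially decaying correlations the difference can be removed altogether for moments of small order, provided $|F|<D/\sqrt3$. We have not treated the borderline value $|F|=D/\sqrt3$. Sharp bounds for the mixed moments of $d_1$ and $d_3$ in a $\delta$-process, and for matrices of higher dimension, also remain open here.

\begin{thebibliography}{99}

\bibitem{LeJan} Y. Le Jan, Z. Wahrsch. Verw. Gebiete {\bf 70}, 609 (1985).

\bibitem{GambaKol} A. Gamba, I.V. Kolokolov, J. Stat. Phys. {\bf 85}, 489 (1996).

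\bibitem{FGV} G. Falkovich, K. Gaw\c{e}dzki, M. Vergassola, Rev. Mod. Phys. {\bf 73}, 913 (2001).

\bibitem{GP} S.S. Girimaji, S.B. Pope, J. Fluid Mech. {\bf 220}, 427 (1990).

\bibitem{ISZ} A.S. Il'yn, V.A. Sirota, K.P. Zybin, Statistical properties of the T-exponential of isotropically distributed random matrices, J. Stat. Phys. {\bf 163}, 765 (2016); arXiv:1506.02056.

\bibitem{ISZ2} A.S. Il'yn, V.A. Sirota, K.P. Zybin, Infinite products of random isotropically distributed matrices, arXiv:1607.03616.

\bibitem{IKSZ} A.S. Il'yn, A.V. Kopyev, V.A. Sirota, K.P. Zybin, Long-term properties of finite-correlation time isotropic stochastic systems, arXiv:2203.00478.

\bibitem{Marc} J. Marcinkiewicz, Math. Z. {\bf 44}, 612 (1939).

\bibitem{Kop} A.V. Kopyev, A.M. Kiselev, A.S. Il'yn, V.A. Sirota, K.P. Zybin, Non-Gaussian generalization of the Kazantsev--Kraichnan model for turbulent dynamo, arXiv:2112.05738.

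\bibitem{Newman} C.M. Newman, Commun. Math. Phys. {\bf 103}, 121 (1986).

\bibitem{Carlson} B.C. Carlson, {\it Special Functions of Applied Mathematics} (Academic Press, 1977).

\bibitem{KS} S. Karlin, W.J. Studden, {\it Tchebycheff Systems} (Interscience, 1966).

\bibitem{ENT} A. Eskenazis, P. Nayar, T. Tkocz, Sharp comparison of moments and the log-concave moment problem, arXiv:1801.07597.

\bibitem{Betchov} R. Betchov, J. Fluid Mech. {\bf 1}, 497 (1956).

\bibitem{Gangolli} R. Gangolli, Acta Math. {\bf 111}, 213 (1964).

\bibitem{LW} M. Liao, L. Wang, Potential Anal. {\bf 27}, 133 (2007).

\bibitem{GW} P.W. Glynn, W. Whitt, Queueing Systems {\bf 17}, 107 (1994).

\bibitem{Asm} S. Asmussen, {\it Applied Probability and Queues}, 2nd edn (Springer, 2003).

\end{thebibliography}

\end{document}
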